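# VERTEX MINIMIZATION VERSUS HANKEL RANK MINIMIZATION IN SHAPE FROM MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hankel rank minimization has been proposed as a way to find the polygon with the fewest vertices that agrees with given complex moments $c_0,\dots,c_N$. We determine this number of vertices up to an additive constant, both in the worst case and for generic data. Every data vector with $c_0>0$ is fitted exactly by a simple polygon with at most $N+7$ vertices. Outside an algebraic hypersurface, at least $N+1$ vertices are needed, while the minimal Hankel rank is only $\lceil (N+3)/2\rceil$. If the data come from a convex body with smooth, positively curved boundary and $N$ is large, then a convex $(N+1)$-gon fits them exactly and lies within Hausdorff distance $\mathcal O(N^{-2})$ of the body. Some hypothesis on the boundary is necessary: we construct a convex body whose moments, for all large $N$, are fitted by no convex polygon.

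**Key words.** shape from moments, Hankel matrix, rank minimization, truncated moment problem, Gauss quadrature, convex body

**AMS subject classifications.** 44A60, 30E05, 15B05, 52A10, 65D32

## 1. Introduction.

The complex moments of a bounded region $\Omega\subset\mathbb C$ are the numbers $c_k(\Omega)=\int_\Omega z^k\,dA$. They can be computed from the exterior gravitational field of $\Omega$ or from its tomographic projections. The shape from moments problem asks for a simple shape, usually a polygon, that explains the finite data
$$\mathcal M_N(\Omega):=(c_0(\Omega),\dots,c_N(\Omega))\in\mathcal D_N:=(0,\infty)\times\mathbb C^N .$$
Set $\tau_0=\tau_1=0$ and $\tau_k=k(k-1)c_{k-2}$. For a polygon with vertices $z_1,\dots,z_m$, a formula of Davis [2] gives
$$\tau_k=\sum_{j=1}^m a_jz_j^k\quad(k\ge0),\qquad a_j\neq0. \tag{1.1}$$
Hence the infinite Hankel matrix $H(\tau)=(\tau_{j+k})_{j,k\ge0}$ has rank $m$. On this basis, Fazel, Pong, Sun, and Tseng [5, section 1.1.2] cast the search for a consistent polygon with the fewest vertices as a rank minimization problem, which they relax by the nuclear norm. For an exact fit to $c\in\mathcal D_N$, the two problems are
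$$v(c):=\min\{\text{number of vertices of }P:\ P\text{ a polygon},\ \mathcal M_N(P)=c\}, \tag{1.2}$$
$$\rho(c):=\min\{\operatorname{rank}H(y):\ y_k=\tau_k\text{ for }0\le k\le N+2\}. \tag{1.3}$$

Clearly $\rho(c)\le v(c)$. In this paper we ask how large $v(c)$ actually is. Even its finiteness needs an argument, since measured data need not come from a polygon, and the polygon in (1.2) must have unit density and must not cross itself.

### 1.1. Related work.

**Recovering a polygon.** Davis [3] showed that $c_0,\dots,c_3$ determine a triangle. Milanfar, Verghese, Karl, and Willsky [12] recovered the vertices of an $m$-gon from $c_0,\dots,c_{2m-3}$. Stable and statistical versions of their method appear in [7, 4]. These works assume that there is an underlying polygon with about $N/2$ vertices or fewer. The full moment sequence determines a convex body [13], but it need not determine a nonconvex polygon [17].

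**Describing the moments of polygons.** Burman, Fröberg, and Shapiro [1] studied the algebraic relations among the complex moments of $m$-gons. Kohn, Shapiro, and Sturmfels [9] did the same for geometric moments of polytopes. Both papers allow complex coordinates, and they do not decide which data come from a real simple polygon. Signed polygonal measures with a prescribed vertex set are treated in [8, 14]. To our knowledge, no upper bound on $v(c)$ for general data has been given.

**Convex bodies.** Kousholt and Schulte [10] approximate a convex body by polygons using the geometric moments $\int x^jy^k\,dA$. In that setting an exact polygonal fit is generally impossible, since a disk is already determined by its moments of order at most two.

### 1.2. Our contributions.

We show that for every $N\ge2$,
$$v(c)\le N+7\quad\text{for all }c\in\mathcal D_N$$
(Theorem 3.1). A parameter count gives $v(c)\ge N+1$ outside an algebraic hypersurface, so the bound is sharp up to the additive constant. For generic data it follows that
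$$2\rho(c)-3\le v(c)\le 2\rho(c)+4. \tag{1.4}$$
Thus the minimal Hankel rank generically counts about half of the vertices needed.

The polygons of Theorem 3.1 are long and thin, and need not resemble the region that produced the data. For a convex body with $C^\infty$ boundary of positive curvature we obtain more. For all large $N$, a convex polygon with exactly $N+1$ vertices fits the data and lies within distance $\mathcal O(N^{-2})$ of the body (Theorem 4.1). For a residual set of such bodies, this polygon solves (1.2) (Corollary 4.5).

Finally, we construct a convex body that is not a polygon and is determined, among convex bodies, by finitely many complex moments (Theorem 5.2). As a result, for each large $N$ there is no bound on the number of vertices when (1.2) is restricted to convex polygons, even on data for which the restricted problem is feasible.

Section 2 contains the lower bounds. Sections 3, 4, and 5 treat arbitrary data, smooth convex bodies, and general convex bodies, respectively. Section 6 lists what remains open, and Appendix A proves an estimate for harmonic polynomials.

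### 1.3. Notation.

Throughout, $N\ge2$. A *polygon* is the closed region bounded by a simple closed polygonal line, and its vertices are the boundary points where the angle differs from $\pi$. A *convex body* is a compact convex set with nonempty interior. A region $\Omega$ *fits* $c$ if $\mathcal M_N(\Omega)=c$. We write $\mathcal P_n$ for the real univariate polynomials of degree at most $n$, and $\mathcal U_N$ for the real harmonic polynomials of degree at most $N$. Two regions have the same $\mathcal M_N$ exactly when every $u\in\mathcal U_N$ has the same integral over both. Finally, $x_+=\max\{x,0\}$.

## 2. Basic lower bounds.

The arguments in this section are standard in partial realization theory. We include them to show what the later upper bounds should be compared with.

**Proposition 2.1.** *There is a nonzero real polynomial $\Theta_N$ on $\mathbb R\times\mathbb C^N$ such that every $c\in\mathcal D_N$ with $\Theta_N(c)\ne0$ satisfies $v(c)\ge N+1$ and $\rho(c)=\lceil (N+3)/2\rceil$.*

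*Proof.* By Green's formula, $c_k(P)=\frac1{2i}\oint_{\partial P}z^k\bar z\,dz$ is a polynomial in the coordinates of the vertices. Allowing repeated vertices, the data of all polygons with at most $N$ vertices lie in the image of one polynomial map $\mathbb R^{2N}\to\mathbb R^{2N+1}$. The components of this map are algebraically dependent, so some nonzero polynomial $\Theta$ vanishes on its image.

Let $r=\lceil (N+3)/2\rceil\ge3$. The matrix $H_r=(\tau_{j+k})_{0\le j,k<r}$ involves only given entries. Its determinant is not identically zero, as one sees by taking $\tau_{r-1}=1$ and all other $\tau_k=0$. If $H_r$ is nonsingular, then $\rho(c)\ge r$. In that case, choose $\tau_{2r-1}$ arbitrarily if it is not given. Solving a linear system with matrix $H_r$ yields a recurrence of order $r$ satisfied by $\tau_0,\dots,\tau_{2r-1}$, and continuing it gives $\rho(c)\le r$. Take $\Theta_N=\Theta\,|\det H_r|^2$. $\square$

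Since $\{\Theta_N\ne0\}$ is open, both conclusions persist when a sufficiently small fitting error is allowed.

**Proposition 2.2.** *If a polygon with $m$ vertices fits $c$, then either $m=\rho(c)$ or $m\ge N+4-\rho(c)$. For the data of a disk centered at $0$, we have $\rho(c)=3$ and $v(c)=N+1$.*

*Proof.* If the first nonzero term of a sequence has index $s$, then its Hankel matrix has rank at least $s+1$. Let $y$ solve (1.3), and let $\tau$ be the full sequence of the polygon. Either $y=\tau$, or
$$m+\rho(c)\ge\operatorname{rank}H(\tau-y)\ge N+4 .$$
For the disk, $y=(0,0,2c_0,0,0,\dots)$ solves (1.3) with rank $3$. It is not of the form (1.1), so $v(c)\ge N+1$. A regular $(N+1)$-gon with the same center and area fits the data by symmetry. $\square$

In particular, $v(c)=\rho(c)$ when the data come from a polygon with at most $(N+3)/2$ vertices, which is the setting of [12]. The disk shows that a small value of $\rho(c)$ does not by itself imply that a polygon with few vertices exists.

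## 3. Arbitrary data.

**Theorem 3.1.** *Every $c\in\mathcal D_N$ is fitted by a polygon with at most $2\lceil N/2\rceil+6\le N+7$ vertices.*

Together with Proposition 2.1, this gives (1.4).

The construction rests on the fact that, on a large scale, all data look like those of a point mass. We sweep this mass onto the two sides of a narrow wedge, where the complex moment conditions split into two real moment problems. Each of these is solved by a positive linear spline with about $N/2$ knots, and the two splines become the widths of the arms of a V-shaped polygon.

After appending $c_{N+1}=0$ if necessary, we may assume that $N=2n$. Set
$$\beta=2n+1,\qquad \alpha=\frac{\pi}{2\beta},\qquad \bar\mu_k=\frac1{2\cos k\alpha}\quad(0\le k\le 2n).$$

### 3.1. Positive splines with prescribed moments.

The use of Gauss quadrature to build moment-preserving splines comes from Gautschi and Milovanović [6]. Here the quadrature functional is indefinite, and the spline must nevertheless be positive.

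**Lemma 3.2.** *On a neighborhood $U$ of $\bar\mu$ in $\mathbb R^{2n+1}$ there are continuous functions $0<t_1<\dots<t_{n+2}$ and $b_1,\dots,b_{n+2}$ of $\mu$ such that $w_\mu(t)=\sum_{j\ge1}b_j(t_j-t)_+$ satisfies*
$$w_\mu(0)=0,\qquad w_\mu>0\ \text{ on }(0,t_{n+2}),\qquad \int_0^\infty t^kw_\mu(t)\,dt=\mu_k\quad(0\le k\le2n).$$

*Proof. Step 1: a density with two inflection points.* Let
$$\phi(t)=\frac1{4\alpha t\cosh(\beta\log t)},\qquad t>0 .$$
This is the density of harmonic measure at the point $1$ on either side of the wedge $|\arg z|<\alpha$. The substitution $t=e^s$ gives $\int_0^\infty t^k\phi\,dt=\bar\mu_k$ for $k\le2n$. For $f\in\mathcal P_{2n+2}$, put
$$\mathcal L(f)=\int_0^\infty f''\phi\,dt=\int_0^\infty f\phi''\,dt .$$
The boundary terms vanish because $\phi$ behaves like $t^{\beta-1}$ at $0$ and like $t^{-\beta-1}$ at infinity.

With $x=\tanh(\beta\log t)$, we have
$$t^2\phi''/\phi=2\beta^2x^2+3\beta x+2-\beta^2 .$$
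This quadratic is positive at $x=\pm1$ and negative at $x=0$. Hence there are $0<p<q$ such that $(t-p)(t-q)\phi''(t)>0$ for $t\ne p,q$. Since positive definiteness is an open condition,
$$\mathcal L\big((t-p')(t-q')r^2\big)>0\qquad\text{for all }0\ne r\in\mathcal P_n \tag{3.1}$$
whenever $(p',q')$ is close enough to $(p,q)$.

*Step 2: the nodes.* The space
$$E=\{\omega\in\mathcal P_{n+2}:\ \mathcal L(t\omega r)=0\text{ for all }r\in\mathcal P_{n-1}\}$$
has dimension at least $3$. Its elements that vanish at $p$ and $q$ are the multiples of $\omega_0=(t-p)(t-q)\pi_n$, where $\pi_n$ is the $n$th orthogonal polynomial for the positive measure $t(t-p)(t-q)\phi''\,dt$. Therefore $\omega\mapsto(\omega(p),\omega(q))$ maps $E$ onto $\mathbb R^2$.

The $n$ zeros of $\pi_n$ are positive and simple. So the zeros of $\omega_0$ are positive and simple, except possibly for double zeros at $p$ or $q$. Choose $\omega_1\in E$ equal to $-\omega_0''$ at $p$ and at $q$. For small $\epsilon>0$, the polynomial $\omega=\omega_0+\epsilon\omega_1$ has $n+2$ simple positive zeros $t_1<\dots<t_{n+2}$, and two of them, $p'<q'$, satisfy (3.1).

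*Step 3: the weights.* Put $t_0=0$, and choose $b_0,\dots,b_{n+2}$ so that
$$\mathcal L(f)=\sum_{j=0}^{n+2}b_jf(t_j)$$
on $\mathcal P_{n+2}$. Division by $t\omega$ shows that this identity holds on $\mathcal P_{2n+2}$. There are $n+1$ nodes other than $p'$ and $q'$. Taking $r$ in (3.1) to vanish at all but one of them, we obtain
$$b_j(t_j-p')(t_j-q')>0\qquad\text{whenever }t_j\notin\{p',q'\}. \tag{3.2}$$

*Step 4: perturbation.* Keep the nodes $0,p',q'$ fixed, and vary the other $n$ nodes and all $n+3$ weights. The map from these $2n+3$ variables to $(\sum_jb_jt_j^k)_{0\le k\le2n+2}$ has a nonsingular Jacobian. Indeed, by (3.2), a left null vector is a polynomial in $\mathcal P_{2n+2}$ with $n+3$ distinct zeros, $n$ of them at least double, so it is zero. By the inverse function theorem, for $\mu$ near $\bar\mu$ we can solve
$$\sum_jb_j=\sum_jb_jt_j=0,\qquad \sum_jb_jt_j^{k+2}=(k+1)(k+2)\mu_k\quad(0\le k\le 2n)$$
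continuously in $\mu$, with (3.2) still in force.

The function $w(t)=\sum_{j\ge0}b_j(t_j-t)_+$ then vanishes outside $(0,t_{n+2})$, and $w''=\sum_jb_j\delta_{t_j}$. Hence it has the required moments. It remains to check positivity, which follows from (3.2):

- On $[0,p']$, $w$ is convex with initial slope $b_0>0$, so it is positive on $(0,p']$.
- On $[q',t_{n+2})$, $w$ is a sum of positive terms, and $w(q')\ge0$ in any case.
- On $[p',q']$, $w$ is concave, so it is positive on $[p',q')$. $\square$

### 3.2. Proof of Theorem 3.1.

For $d\in\mathbb R\times\mathbb C^N$, define $\mu^\pm(d)\in\mathbb R^{2n+1}$ by
$$\mu_0^\pm=\frac{d_0}2,\qquad \mu_k^\pm=\frac{\operatorname{Re}d_k}{2\cos k\alpha}\pm\frac{\operatorname{Im}d_k}{2\sin k\alpha}\quad(1\le k\le N).$$
Then $e^{ik\alpha}\mu_k^++e^{-ik\alpha}\mu_k^-=d_k$, and $\mu^\pm(\mathbf 1)=\bar\mu$ for $\mathbf 1=(1,\dots,1)$. Fix a closed ball $\mathbb B$ centered at $\mathbf 1$ on which $\mu^\pm(d)\in U$. For $d\in\mathbb B$ and $\epsilon>0$, let $t_j^\pm$ be the knots of $w_{\mu^\pm(d)}$, and set
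$$W_\pm(t)=w_{\mu^\pm(d)}(t)+\epsilon\,(1-t/t_1^\pm)_+,$$
$$P_\epsilon(d)=\bigcup_\pm\big\{te^{\pm i\alpha}-\epsilon s:\ 0\le t\le t^\pm_{n+2},\ 0\le s\le W_\pm(t)\big\}.$$
This set lies between two continuous piecewise linear graphs over an interval of the imaginary axis, and the graphs meet only at their ends. It is therefore a polygon. Its vertices are among the $2n+6$ points
$$0,\qquad-\epsilon^2,\qquad t_j^\pm e^{\pm i\alpha}-\epsilon W_\pm(t_j^\pm)\quad(1\le j\le n+2).$$

The normalized moment map $\Phi_\epsilon(d)=\mathcal M_N(P_\epsilon(d))/(\epsilon\sin\alpha)$ is continuous, and
$$\Phi_\epsilon(d)_k=\sum_\pm\int_0^\infty\!\!\int_0^{W_\pm(t)}(te^{\pm i\alpha}-\epsilon s)^k\,ds\,dt=d_k+\mathcal O(\epsilon)$$
uniformly on $\mathbb B$. Given $c$, put
$$R=\Big(\frac{c_0}{\epsilon\sin\alpha}\Big)^{1/2},\qquad d_k^\epsilon=\sum_{j=0}^k\binom kj\frac{c_j}{c_0R^j}.$$
Then $d^\epsilon\to\mathbf 1$ as $\epsilon\to0$. For small $\epsilon$, the map $d\mapsto d-\Phi_\epsilon(d)+d^\epsilon$ therefore sends $\mathbb B$ into itself. By Brouwer's theorem, $\Phi_\epsilon(d)=d^\epsilon$ for some $d\in\mathbb B$. This equation says that
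$$\int_{P_\epsilon(d)}(z-1)^k\,dA=c_kR^{-k-2}\qquad(0\le k\le N),$$
so the polygon $R\,(P_\epsilon(d)-1)$ fits $c$. $\square$

## 4. Smooth convex bodies.

In this section, $K$ is a convex body whose boundary is $C^\infty$ and has positive curvature. Let $\Psi$ map $\{|w|>1\}$ conformally onto $\mathbb C\setminus K$, with $\Psi(\infty)=\infty$. By the Kellogg–Warschawski theorem [16, section 3.3], $\Psi$ extends to an injective $C^\infty$ map on $\{|w|\ge1\}$ with $\Psi'\ne0$. Put $Z(\theta)=\Psi(e^{i\theta})$.

**Theorem 4.1.** *There are constants $N_0$ and $C$, depending on $K$, with the following property. For every $N\ge N_0$, some convex polygon $P$ with exactly $N+1$ vertices satisfies $\mathcal M_N(P)=\mathcal M_N(K)$. The Hausdorff distance between $P$ and $K$ is at most $C/N^2$, and the $j$th vertex of $P$ is within $C/N$ of $Z(2\pi j/(N+1))$.*

There are $2N+2$ unknowns and $2N+1$ equations, so the edges must be placed carefully. A polygon close to $K$ oscillates about $\partial K$ at frequency $N+1$, with an amplitude that varies along the boundary. This variation would spill into the frequencies up to $N$ that the data detect. We cancel it by a phase shift, modeled on the role of the Szegő function in the theory of orthogonal polynomials on the circle [18].

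Let $a=\operatorname{Im}(\overline{Z'}Z'')>0$, and let $\eta$ be the conjugate function of $\log a$. Then
$$D:=ae^{i\eta}=\exp(\log a+i\eta)$$
is smooth and has no negative Fourier frequencies. Set
$$m=N+1,\qquad\Delta=\frac{2\pi}m,\qquad t(\theta)=\frac{m\theta+\eta(\theta)}{2\pi}.$$
From now on $N$ is large, and all constants, including those in $\mathcal O(\cdot)$, depend only on $K$. We have $d\theta/dt=\Delta(1+\mathcal O(\Delta))$ and $d^2\theta/dt^2=\mathcal O(\Delta^3)$.

Define $\theta_j$ by $t(\theta_j)=j$, and let $I_j=[\theta_j,\theta_{j+1})$. Let $\mathcal S$ be the space of real $2\pi$-periodic functions that are affine in $t$ on each $I_j$, with jumps allowed. Let $\mathcal Q$ be the orthogonal projection onto $\mathcal S$ with respect to $dt$. We write $\langle f,g\rangle=\frac1{2\pi}\int_0^{2\pi}f\bar g\,d\theta$ and $\|f\|^2=\langle f,f\rangle$. For $u\in\mathcal U_N$ we put $\|u\|=\|u\circ Z\|$, which is a norm by the maximum principle.

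### 4.1. Two estimates.

The first estimate lets us replace harmonic polynomials by trigonometric polynomials. It is proved in Appendix A.

**Lemma 4.2.** *For $u\in\mathcal U_N$, let $T_u$ be the Fourier partial sum of $u\circ Z$ of degree $N$. Then $\|u\circ Z-T_u\|\le C\|u\|/N$. Moreover, for $0<\delta\le1/N$,*
$$\Big\|\sup_{|z-Z(\cdot)|\le\delta}|u(z)-u(Z(\cdot))|\Big\|\le CN\delta\|u\|.$$

The second estimate will show that the linearized problem is solvable uniformly in $N$.

**Lemma 4.3.** *There is $\kappa>0$ such that, for large $N$, every real trigonometric polynomial $T$ of degree at most $N$ satisfies $\langle T,a\,\mathcal QT\rangle\ge\kappa\|T\|^2$.*

*Proof.* We first work on $[0,1]$. Let $f\in C^1[0,1]$ have coefficients $f_k$ in the orthonormal basis $e_0=1$, $e_k=\sqrt2\cos k\pi x$, and put $s^2=\sum_{k\ge3}f_k^2$. The unit vector $L=\sqrt3(1-2x)$ has coefficients $L_0=L_2=0$ and $L_1^2=96/\pi^4>2/3$. With $b=\int_0^1fL$, we get $|L_1f_1|\le|b|+s/\sqrt3$, and so $f_1^2\le3b^2+s^2$. Consequently,
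$$\int_0^1\Big(\frac{f'^2}{\pi^2}-4f^2\Big)=\sum_k(k^2-4)f_k^2\ge-4f_0^2-3f_1^2+5s^2\ge\int_0^1(f-f_2e_2)^2-12(f_0^2+b^2).$$
Here $f_0^2+b^2$ is the squared norm of the projection of $f$ onto the affine functions.

Let $\|T\|=1$. Apply this inequality to $T$ on each $I_j$, in the variable $t$, and average over $j$. Since $\|T'\|\le m$, the averaged left-hand side is at most $C\Delta$. We obtain a function $S$, equal to a constant multiple of $\cos2\pi t$ on each $I_j$, such that
$$\|T-S\|^2\le C\|\mathcal QT\|^2+C\Delta. \tag{4.1}$$

Next, $a^2\cos4\pi t=\operatorname{Re}(D^2e^{2im\theta})$ has only frequencies of modulus at least $2m$, while $T^2$ has degree at most $2m-2$. Hence
$$\langle T^2,a^2\cos4\pi t\rangle=0 .$$
On the other hand, $\int_0^1\cos^2(2\pi x)\cos(4\pi x)\,dx=\frac12\int_0^1\cos^2(2\pi x)\,dx$, and $a$ varies by $\mathcal O(\Delta)$ on each $I_j$. Thus
$$\langle S^2,a^2\cos4\pi t\rangle\ge\big(\tfrac12\min a^2-C\Delta\big)\|S\|^2 .$$
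If $\|T-S\|\le\frac12$, then $\|S\|\ge\frac12$ and these two inner products differ by at most $3(\max a^2)\|T-S\|$. Therefore $\|T-S\|$ is bounded below by a positive constant. By (4.1), so is $\|\mathcal QT\|$ for large $N$. Freezing $a$ on each $I_j$ once more gives $\langle T,a\,\mathcal QT\rangle\ge(\min a)\|\mathcal QT\|^2-C\Delta$, which proves the lemma. $\square$

### 4.2. A family of convex polygons.

Parametrize a thin collar of $\partial K$ by
$$Y(\theta,s)=Z(\theta)-i\,\frac{\Delta^2a(\theta)\,s}{2|Z'(\theta)|^2}\,Z'(\theta),\qquad|s|\le1 .$$
In the collar, $K$ is given by $s\le0$, and the area element is
$$dA=\tfrac12\Delta^2a(\theta)\big(1+\mathcal O(\Delta^2)\big)\,ds\,d\theta. \tag{4.2}$$

Let $\ell\in\mathcal S$ with $\|\ell\|_\infty\le\frac14$. For $j\in\mathbb Z$, let $\ell_j$ be the affine function of $t$ that agrees with $\ell$ on $I_j$, and set
$$B_j(t)=(t-j)^2-(t-j)+\tfrac16+\ell_j(t),\qquad b_\ell(\theta)=\min_{j\in\mathbb Z}B_j(t(\theta)).$$
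Let $\Lambda_j$ be the oriented line from $Y(\theta_j,B_j(j))$ to $Y(\theta_{j+1},B_j(j+1))$. It depends only on $j$ modulo $m$. We define $P_\ell$ as the intersection of the $m$ closed half-planes to the left of these lines, and we put
$$\mathcal R_\ell(u)=\frac1{\pi\Delta^2}\Big(\int_{P_\ell}u\,dA-\int_Ku\,dA\Big).$$

**Lemma 4.4.** *For large $N$, the set $P_\ell$ is a convex polygon whose boundary is a graph $s=b_\ell(\theta)+\mathcal O(\Delta)$ in the collar. For all $u\in\mathcal U_N$,*
$$|\mathcal R_\ell(u)-\langle T_u,a\ell\rangle|\le C\big(\Delta+\|\ell\|_\infty^{1/2}\|\ell\|\big)\|u\|. \tag{4.3}$$

*Proof. Step 1: the envelope.* Let $\epsilon_j=\sup_{I_j}|\ell|$ and $\bar\epsilon_j=\max\{\epsilon_{j-1},\epsilon_j,\epsilon_{j+1}\}$. For $t=j+x$ with $x\in[0,1]$, we have $|\ell_{j+d}(t)|\le(2|d|+1)\epsilon_{j+d}$, and hence
$$B_{j+d}(t)-B_j(t)\ge d(d+1-2x)-(2|d|+1)\epsilon_{j+d}-\epsilon_j. \tag{4.4}$$
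The right-hand side is positive for $|d|\ge2$. So the minimum defining $b_\ell$ is attained with $|d|\le1$, and $|b_\ell|\le5/6$.

For $d=\pm1$, the right-hand side of (4.4) is at least $2\min\{x,1-x\}-4\bar\epsilon_j$. Let $b_0$ denote the envelope for $\ell=0$. On $I_j$, the function $b_\ell-b_0-\ell$ is then bounded by $4\bar\epsilon_j$ and vanishes outside a set of $t$-length at most $4\bar\epsilon_j$. Since $\epsilon_j^2\le4\int_{I_j}\ell^2\,dt$, summing over $j$ gives
$$\|b_\ell-b_0-\ell\|\le C\|\ell\|_\infty^{1/2}\|\ell\|. \tag{4.5}$$

*Step 2: the boundary.* Let $A_j$ be the signed distance from $\Lambda_j$, negative on the left. The unit direction of $\Lambda_j$ is $Z'(\theta_j)/|Z'(\theta_j)|+\mathcal O(\Delta)$. By positive curvature, there is $\kappa_1>0$ such that for $\delta=|\theta-\theta_j|\le\pi$ and $|s|\le1$,
$$A_j(Y(\theta,s))\le-\kappa_1\delta^2+C\Delta\delta+C\Delta^2 .$$
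This is negative once $|t(\theta)-j|\ge M$, for a suitable constant $M\ge3$.

Now let $|t(\theta)-j|\le M$, and put $\lambda_j=\Delta^2a(\theta_j)/(2|Z'(\theta_j)|)$. Then
$$A_j(Y(\theta,s))=A_j(Z(\theta))+\lambda_js+\mathcal O(\Delta^3),\qquad \frac{d^2}{dt^2}A_j(Z(\theta))=-2\lambda_j+\mathcal O(\Delta^3).$$
So the function $A_j(Z(\theta))+\lambda_jB_j(t)$ of $t$ has second derivative $\mathcal O(\Delta^3)$. By the definition of $\Lambda_j$, its values at $t=j$ and $t=j+1$ are also $\mathcal O(\Delta^3)$. It follows that
$$A_j(Y(\theta,s))=\lambda_j\big(s-B_j(t(\theta))+\mathcal O(\Delta)\big). \tag{4.6}$$

Thus a point of the collar belongs to $P_\ell$ if $s\le b_\ell(\theta)-C\Delta$, and does not if $s\ge b_\ell(\theta)+C\Delta$. In particular, the convex set $P_\ell$ contains the curve $s=-1$ and misses the curve $s=1$. This proves the first assertion.

*Step 3: the moments.* By Step 2, (4.2), and Lemma 4.2 with $\delta=C\Delta^2$,
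$$\mathcal R_\ell(u)=\langle u\circ Z,ab_\ell\rangle+\mathcal O(\Delta)\|u\|=\langle T_u,ab_\ell\rangle+\mathcal O(\Delta)\|u\|.$$
In view of (4.5), it remains to show that $\langle T_u,ab_0\rangle=\mathcal O(\Delta)\|u\|$. The function $b_0$ is the second periodic Bernoulli function of $t$, so
$$ab_0=\operatorname{Re}\sum_{k\ge1}\frac{ae^{ik\eta}\,e^{ikm\theta}}{\pi^2k^2}.$$
The term $k=1$ is a multiple of $\operatorname{Re}(De^{im\theta})$, which is orthogonal to $T_u$. For $k\ge2$, only the Fourier coefficients of $ae^{ik\eta}$ with index below $-(k-1)m$ contribute. Their Euclidean norm is at most
$$\frac{\|(ae^{ik\eta})'\|}{(k-1)m}\le C\Delta,$$
uniformly in $k$. Summing over $k$ proves (4.3). $\square$

### 4.3. Proof of Theorem 4.1.

For $u\in\mathcal U_N$ with $\|u\|\le\Delta^{3/4}$, put $\ell(u)=\mathcal QT_u$. Then
$$\|\ell(u)\|\le C\|u\|,\qquad\|\ell(u)\|_\infty\le C\Delta^{-1/2}\|\ell(u)\|\le C\Delta^{1/4}.$$
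So $P_{\ell(u)}$ is defined for large $N$. Let $F(u)\in\mathcal U_N$ represent the linear functional $\mathcal R_{\ell(u)}$ in the inner product of $\mathcal U_N$. The map $F$ is continuous, because the lines $\Lambda_j$ depend continuously on $u$ and the polygons are uniformly bounded.

On the sphere $\|u\|=\Delta^{3/4}$, Lemmas 4.2–4.4 give
$$\langle F(u),u\rangle=\mathcal R_{\ell(u)}(u)\ge\big(\kappa/2-C\Delta^{1/4}-C\Delta^{1/8}\big)\|u\|^2>0$$
for large $N$. By Brouwer's theorem, $F$ has a zero $u$ in the ball. The polygon $P=P_{\ell(u)}$ then satisfies $\mathcal M_N(P)=\mathcal M_N(K)$.

Since $\partial P$ is a graph in the collar, the Hausdorff distance between $P$ and $K$ is $\mathcal O(\Delta^2)$. By (4.4) and (4.6), the boundary point with $t=j+\frac12$ lies on $\Lambda_j$ and on none of the other lines. Hence $P$ has exactly $m$ edges, and there is one vertex with $|t-j|<\frac12$ for each $j$. This vertex is within $\mathcal O(\Delta)$ of $Z(j\Delta)$. $\square$

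We now show that the number $N+1$ is typically optimal. Identify the smooth, positively curved convex bodies that have $0$ in their interior with their radial functions $r(\theta)$. These form an open subset of $C^\infty(\mathbb R/2\pi\mathbb Z)$.

**Corollary 4.5.** *For every $K$ in a dense $G_\delta$ subset of these bodies and all $N\ge N_0(K)$,*
$$v(\mathcal M_N(K))=N+1,\qquad\rho(\mathcal M_N(K))=\lceil (N+3)/2\rceil .$$

*Proof.* The derivative of $\int_Ku\,dA$ in the direction $\dot r$ is $\int_0^{2\pi}u(re^{i\theta})\,r\dot r\,d\theta$. No nonzero $u\in\mathcal U_N$ vanishes on $\partial K$, so the derivative of $\mathcal M_N$ is onto. Hence $\mathcal M_N$ is a local diffeomorphism on a suitable $(2N+1)$-dimensional affine subspace through any given $r$. It follows that $\{K:\Theta_N(\mathcal M_N(K))\ne0\}$ is open and dense. Intersect these sets over $N$, and apply Baire's theorem, Proposition 2.1, and Theorem 4.1. $\square$

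## 5. General convex bodies.

In this section we show that Theorem 4.1 does not extend to all convex bodies. We use the following case of Novikov's theorem [13]: two convex bodies with a common interior point and the same complex moments of all orders are equal.

**Lemma 5.1.** *Let $L_n$ be convex bodies such that $\mathcal M_2(L_n)$ converges in $\mathcal D_2$. Then a subsequence converges to a convex body in the Hausdorff metric. If $\mathcal M_n(L_n)=\mathcal M_n(K)$ for a convex body $K$ and all $n$, then $L_n\to K$.*

*Proof.* Let a convex body have diameter $d$ and width $w$ in the direction perpendicular to a diameter. Then $c_0\ge dw/2$. Under the uniform distribution on the body, the coordinate along the diameter has density at most $2/d$, and hence variance at least $d^2/48$. The perpendicular coordinate has variance at most $4c_0^2/d^2$. The difference of these variances is at most $|c_2/c_0-(c_1/c_0)^2|$.

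So the $L_n$ have bounded diameters, and their centroids are bounded as well. Blaschke's selection theorem gives the first claim, the limit having positive area. In the second claim, every subsequential limit has the same moments as $K$, and in particular the same centroid. It equals $K$ by Novikov's theorem. $\square$

**Theorem 5.2.** *There are a convex body $K$, which is not a polygon, and an integer $N_1$ such that the following hold for every $N\ge N_1$:*

(a) *$K$ is the only convex body that fits $\mathcal M_N(K)$;*

(b) *for every $M$, there is a convex polygon $P$ such that no convex polygon with at most $M$ vertices fits $\mathcal M_N(P)$.*

For geometric moments, uniqueness statements like (a) follow from a polynomial that is positive inside the body and negative outside it [10]. No harmonic polynomial has this property. We use one that vanishes on a curved side of $K$, and we let convexity control the straight sides. We describe convex bodies by their gauge functions, as in [11].

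*Proof. Step 1: the body.* Let
$$\psi(t)=t^2(1-t)^3(4-3t),\qquad q(t)=\psi''(t)=\sum_{k=0}^4q_kt^k,\qquad h(z)=\operatorname{Re}\sum_{k=0}^4\frac{q_kz^k}{\cos k\alpha},$$
where $\alpha>0$ is now a small angle to be fixed. Then $h(te^{\pm i\alpha})=\psi''(t)$.

We have $q(1)=0$, $q'(1)=-6$, and $q''(1)=24$. So near $z=1$, the zero set of $\operatorname{Re}q(x+iy)$ is a graph $x=1-2y^2+\mathcal O(y^3)$. As $\alpha\to0$, the coefficients of $h$ tend to those of $\operatorname{Re}q$. By the implicit function theorem, we can fix $\alpha$ so small that $h$ vanishes on a graph $x=\chi(y)$, $|y|\le\sin\alpha$, which joins $e^{-i\alpha}$ to $e^{i\alpha}$ and on which $\chi''<0$ and $\partial_xh<0$. Set
$$K=\{x+iy:\ |y|\le\sin\alpha,\ |y|\cot\alpha\le x\le\chi(y)\}.$$
This convex body is bounded by two unit segments and a strictly convex arc.

Suppose that (a) fails for arbitrarily large $N$. Then there are convex bodies $L_n\ne K$ with $\mathcal M_n(L_n)=\mathcal M_n(K)$. By Lemma 5.1, $L_n\to K$.

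*Step 2: expansion of the moment conditions.* Take polar coordinates $(r,\theta)$ about an interior point $o$ of $K$. Write $\partial K$ and $\partial L_n$ as $r=1/g(\theta)$ and $r=1/g_n(\theta)$. Then $V_n=g_n-g$ tends to zero uniformly, and $\epsilon_n^2:=\int V_n^2\,d\theta>0$.

For a fixed harmonic polynomial $u$, let $G(\theta,s)=\int_0^{1/s}u(o+re^{i\theta})\,r\,dr$. For large $n$, we have $\int G(\theta,g_n)\,d\theta=\int G(\theta,g)\,d\theta$. Taylor's formula in $s$ gives
$$\int g^{-3}u\,V_n\,d\theta=\frac12\int\big(3g^{-4}u+g^{-5}\partial_ru\big)V_n^2\,d\theta+o(\epsilon_n^2), \tag{5.1}$$
where $u$ and $\partial_ru$ are evaluated on $\partial K$. The right-hand side is $\mathcal O(\epsilon_n^2)$.

Harmonic polynomials are dense in $C(\partial K)$, as one sees by solving the Dirichlet problem, dilating, and applying Runge's theorem. Therefore
$$V_n/\epsilon_n\to0\quad\text{weakly in }L^2. \tag{5.2}$$

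*Step 3: the straight sides.* Consider the side $te^{\pm i\alpha}$, $0\le t\le1$. On it, $W_n^\pm(t):=V_n/g$ equals the gauge function of $L_n$ about $o$, minus one. Hence $W_n^\pm$ is convex and Lipschitz in $t$. Let $\nu_n^\pm\ge0$ be its second derivative on $(0,1)$.

Along this side, $g^{-2}|d\theta|=d_\pm\,dt$, where $d_\pm>0$ is the distance from $o$ to the line containing the side. Since $h=0$ on the arc, and $\psi=\psi'=0$ at $0$ and $1$,
$$\int g^{-3}h\,V_n\,d\theta=\sum_\pm d_\pm\int_0^1\psi''W_n^\pm\,dt=\sum_\pm d_\pm\int\psi\,d\nu_n^\pm\ \ge0. \tag{5.3}$$
By (5.1), it follows that $\int\psi\,d\nu_n^\pm=\mathcal O(\epsilon_n^2)$.

Fix $0<\delta<\frac12$ and drop the superscript $\pm$. Write $W_n=l_n+R_n$, where $l_n$ is the affine function tangent to $W_n$ from the right at $t=\frac12$. Then $R_n\ge0$, and $\|R_n\|_\infty\le C\|W_n\|_\infty\to0$. By Fubini's theorem,
$$\int_0^{1-\delta}R_n\,dt\le\int_{(0,1-\delta)}t^2\,d\nu_n\le\delta^{-3}\int\psi\,d\nu_n=\mathcal O(\epsilon_n^2).$$
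Hence $R_n/\epsilon_n\to0$ in $L^2(0,1-\delta)$. By (5.2), the affine functions $l_n/\epsilon_n$ then tend to zero weakly on this interval, and therefore strongly. Thus
$$\int_0^{1-\delta}(W_n^\pm)^2\,dt=o(\epsilon_n^2). \tag{5.4}$$

*Step 4: the arc.* On the closed arc, $h=0$ and $\nabla h$ is a nonzero inward normal, so $\partial_rh<0$. Hence the continuous function $3g^{-4}h+g^{-5}\partial_rh$ is at most some $-\kappa<0$ on the arc and, if $\delta$ is small, on the parts $t\ge1-\delta$ of the two sides. By (5.4), the rest of $\partial K$ contributes $o(\epsilon_n^2)$ to $\int V_n^2\,d\theta$. For $u=h$, the right-hand side of (5.1) is therefore at most $-\frac12\kappa\epsilon_n^2+o(\epsilon_n^2)$. This contradicts (5.3) and proves (a).

For (b), let $P_n\to K$ be convex polygons. Suppose that each $\mathcal M_N(P_n)$ is fitted by a convex polygon with at most $M$ vertices. By Lemma 5.1, a subsequence of these converges to a convex body. The limit is a polygon and fits $\mathcal M_N(K)$, contrary to (a). $\square$

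## 6. Concluding remarks.

We compared the number of vertices needed to fit complex moments with the minimal Hankel rank. The two agree when the data come from a polygon with at most $(N+3)/2$ vertices. For generic data the vertex number is twice the rank, up to an additive constant. For such data, no Hankel completion of rank at most $N$ is the moment sequence of a polygon, whichever heuristic produced it. For smooth, positively curved convex bodies and large $N$, the count $N+1$ is attained by convex polygons that converge to the body.

Several questions remain open. We have shown that
$$N+1\le\max_{c\in\mathcal D_N}v(c)\le N+7,$$
but we have not determined the exact value. The thresholds $N_0$ and $N_1$ in Theorems 4.1 and 5.2 are not explicit. The proof of Theorem 4.1 breaks down at inflection points, so it does not cover smooth nonconvex regions. Finally, our existence proofs use Brouwer's theorem, and it would be useful to have a provably convergent algorithm that starts from the explicit polygon $P_0$ of section 4.2.

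## Appendix A. Proof of Lemma 4.2.

Define the Grunsky coefficients $\gamma_{kj}$ by
$$\log\frac{\Psi(w)-\Psi(\zeta)}{\Psi'(\infty)(w-\zeta)}=-\sum_{k,j\ge1}\gamma_{kj}w^{-k}\zeta^{-j}.$$
The Faber polynomial $F_k$ has degree $k$, with $F_0=1$, and satisfies
$$F_k(\Psi(w))=w^k+k\sum_{j\ge1}\gamma_{kj}w^{-j};$$
see [15, section 3.1]. The quotient under the logarithm is continuous and nonzero for $|w|,|\zeta|\ge1$, and it is $C^\infty$ on the torus. So $\gamma_{kj}$ decays faster than any power of $k+j$. Hence, for $p=\sum_k\xi_kF_k$,
$$p\circ Z=\sum_{k\ge0}\xi_ke^{ik\theta}+\mathcal G\xi, \tag{A.1}$$
where $\mathcal G\xi$ has only negative frequencies and $\mathcal G$ is bounded from $\ell^2$ to $C^s$ for every $s$. In particular, the $F_k$ are uniformly bounded on $K$.

The real-linear map $\xi\mapsto\operatorname{Re}\sum_k\xi_ke^{ik\theta}$ is an isomorphism from $\{\xi\in\ell^2:\xi_0\in\mathbb R\}$ onto real $L^2$, and $\operatorname{Re}\mathcal G$ is compact. We claim that their sum is injective. If it annihilates $\xi$, then $\operatorname{Re}\sum_k\xi_ke^{ik\theta}$ is smooth, so $\xi\in\ell^1$. The function $f=\sum_k\xi_kF_k$ is then continuous on $K$, analytic inside, and purely imaginary on $\partial K$. So $f$ is an imaginary constant, and (A.1) gives $\xi=0$.

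By the Fredholm alternative, the sum is bounded below. Writing $u\in\mathcal U_N$ as $u=\operatorname{Re}p$ with $\deg p\le N$ and $\xi_0$ real, we conclude that $\|\xi\|_2\le C\|u\|$. Now $u\circ Z-T_u$ is a Fourier tail of $\operatorname{Re}\mathcal G\xi$, so
$$\|u\circ Z-T_u\|\le\|(\mathcal G\xi)'\|/N\le C\|u\|/N .$$

For every complex polynomial $p$ of degree at most $N$, (A.1) also gives $\|\xi\|_2\le\|p\circ Z\|\le C\|\xi\|_2$ and
$$\|p'\circ Z\|\le C\|(p\circ Z)'\|\le CN\|p\circ Z\| .$$
By Taylor's formula, the norm in the second assertion of the lemma is therefore at most
$$\sum_{k\ge1}\frac{\delta^k}{k!}\|p^{(k)}\circ Z\|\le(e^{CN\delta}-1)\|p\circ Z\|\le C'N\delta\|u\|.\qquad\square$$
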